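\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\dist}{\operatorname{dist}}

\title{The Complexity of Global Optimization\\ with Heavy-Tailed Stochastic Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many stochastic derivative evaluations are needed to find an $\epsilon$-approximate \textbf{global} minimizer of an arbitrary $\beta$-H\"older function on $[0,1]^d$. Let the oracle have order $k$ and a finite $\alpha$-moment, and put $p=\alpha/(\alpha-1)$. The answer is $\epsilon^{-p}$ for $d<kp$, $\epsilon^{-p}\log^{p-1}(1/\epsilon)$ for $d=kp$, and $\epsilon^{-p-(d-kp)/\beta}$ for $d>kp$. Thus nonconvex objectives are as cheap as linear ones exactly when the Sobolev space $W^{k,p}$ embeds in the continuous functions. We deduce the exact order of the noise cost under quadratic growth in every dimension, and under the Polyak--\L{}ojasiewicz condition when $d<p+1$. In the plane, with finite variance, the latter is $\frac{\sigma^2}{\mu\epsilon}\log\log\kappa$.
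\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic gradient methods are usually analyzed in one of two ways. Either the objective is convex or satisfies the Polyak--\L{}ojasiewicz (PL) inequality, and one asks for a small optimality gap, or it is merely smooth, and one asks for a small gradient. Asking for a small gap without structural assumptions is the classical problem of global optimization. Its complexity is well understood when the oracle returns noisy function values \citep{Kleinberg,Xarmed,WBS}. We know of no corresponding minimax theory for noisy gradients or Hessians.

Suppose that the oracle is unbiased and that its error $\zeta$ satisfies
\[
 \E\|\zeta\|^\alpha\le\sigma^\alpha,\qquad 1<\alpha\le2,\qquad p:=\frac{\alpha}{\alpha-1}.
\]
Estimating one mean to accuracy $\epsilon$ then takes $(\sigma/\epsilon)^p$ samples, and this is also the noise cost of convex optimization \citep{NY,Vural}. \citet{OuWang} recently showed that PL objectives in fixed dimension $d$ can be minimized at the corresponding mean-estimation cost, up to logarithms, whenever $p\ge d-1$. Their method integrates noisy gradients to recover function values on hyperplanes. Integration does not need the PL inequality, which suggests that the phenomenon is far more general.

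Two difficulties stand between this suggestion and a sharp theorem. First, derivatives do not measure the value at a point. Comparing two candidates requires samples from the region between them, so one cannot simply stop sampling where the objective looks bad. Second, one cannot afford to reconstruct the objective everywhere. In the plane, for example, $T$ uniformly spread gradients with Gaussian noise determine a typical relative value to within $\sqrt{\log T/T}$, but the largest error is of order $\log T/\sqrt T$. Minimizing the reconstruction favors precisely the points with large errors.

This leads to the question studied here:
\begin{center}
\textit{How many stochastic derivatives does it take to minimize an arbitrary function globally, and how much of this cost does the PL inequality remove?}
\end{center}

\subsection{Our Contributions}
Consider $\beta$-H\"older objectives of norm at most $L$, and an oracle for derivatives up to order $k$ with noise level $\sigma\ge L$. Write
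\begin{equation}\label{eq:Gamma}
 Q:=\Bigl(\frac\sigma\epsilon\Bigr)^{p},\qquad
 M:=\Bigl(\frac L\epsilon\Bigr)^{1/\beta},\qquad
 \Gamma_d(M):=\begin{cases}1,&d<kp,\\ (1+\log M)^{p-1},&d=kp,\\ M^{d-kp},&d>kp.\end{cases}
\end{equation}

\begin{itemize}[leftmargin=*,itemsep=5pt]
\item \textbf{A lower bound for every order and dimension.}
Every adaptive randomized algorithm needs $\Omega(Q\,\Gamma_d(M)\log(1/\delta))$ calls to find an $\epsilon$-minimizer with probability $1-\delta$ (Theorem~\ref{thm:lower}).

\item \textbf{An upper bound that matches up to a constant.}
A single new algorithm attains this bound for all $d,k,\alpha,\beta$ and $\delta$ (Theorem~\ref{thm:upper}). With finite variance, Lipschitz objectives need $\Theta(\epsilon^{-2})$ stochastic gradients on the line, $\Theta(\epsilon^{-2}\log(1/\epsilon))$ in the plane, and $\Theta(\epsilon^{-d})$ for $d\ge3$. With noisy values they need $\Theta(\epsilon^{-d-2})$. For $C^2$ objectives, stochastic Hessians keep the convex rate $\epsilon^{-2}$ through dimension three.

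\item \textbf{Optimization is cheaper than reconstruction.}
For $d\ge kp$, recovering the objective uniformly costs exactly one more factor $\log M$, even with adaptive queries. For $\alpha=2$, so does optimizing with nonadaptive queries (Proposition~\ref{prop:recon}).

\item \textbf{What the PL inequality saves.}
Let $k=1$, $\kappa=L/\mu$ and $Q_\epsilon=(\sigma^2/(\mu\epsilon))^{p/2}$. Under quadratic growth the noise cost is $\Theta(Q_\epsilon\Gamma_d(\sqrt\kappa))$. For $d<p+1$, the PL inequality replaces the multiplier $\Gamma_d$ by $\log(1+\Gamma_d)$. In both classes the multiplier is bounded in $\kappa$ if and only if $d<p$ (Theorem~\ref{thm:pl}).
\end{itemize}

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccc}
\toprule
\textbf{Regime}&\textbf{No structure}&\textbf{Quadratic growth}&\textbf{PL}\\
\midrule
$d<p$&$\Theta(Q)$&$\Theta(Q_\epsilon)$&$\Theta(Q_\epsilon)$\\
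$d=p$&$\Theta(Q\log^{p-1}M)$&$\Theta(Q_\epsilon\log^{p-1}\kappa)$&$\Theta(Q_\epsilon\log\log\kappa)$\\
$p<d<p+1$&$\Theta(QM^{d-p})$&$\Theta(Q_\epsilon\kappa^{(d-p)/2})$&$\Theta(Q_\epsilon\log\kappa)$\\
$d\ge p+1$&$\Theta(QM^{d-p})$&$\Theta(Q_\epsilon\kappa^{(d-p)/2})$&$\Omega(Q_\epsilon\log\kappa)$, not matched\\
\bottomrule
\end{tabular}
\caption{Stochastic-gradient complexity ($k=1$) at confidence $3/4$, for small $\epsilon$. No logarithmic factors are hidden.}
\end{table}

\paragraph{Comparison with \citet{OuWang}.}
This is the closest earlier work. Applied to the whole cube, the reconstruction lemma in its Appendix~D gives our upper bound for $k=1$, $\beta=2$ with an extra factor $\log M$ when $d\ne p$ and $\log^3M$ when $d=p$. The polynomial upper exponents in that case, and the competition between $d$ and $p$, are therefore implicit there. The lower bounds, the optimal algorithm and the treatment of general $k$ and $\beta$ are new. By Proposition~\ref{prop:recon}, no improvement of the reconstruction step could reach the optimal rate when $d\ge kp$.

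For PL objectives in the plane with $\alpha=2$, their lower bound on the noise cost is $Q_\epsilon$ and their upper bound is at least $Q_\epsilon\log^4\kappa$. We improve both to $Q_\epsilon\log\log\kappa$. We do not settle their question of whether a power of $\kappa$ is needed when $p<d-1$. We also assume independent oracle calls, whereas they allow history-dependent noise.

\subsection{Related Work}
\paragraph{Global optimization from noisy values.}
The polynomial rate for $k=0$ is known from continuum-armed bandits and nonparametric statistics \citep{Kleinberg,Xarmed,WBS}; see \citet{Lu} for heavy tails. We include this case because the same proof covers it. For finitely many independently sampled arms, median elimination removes the union-bound logarithm \citep{EvenDar}. Our algorithm does the analogous job when all candidates share their samples. \citet{Shekhar} study the benefit of gradients under Gaussian-process priors.

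\paragraph{Estimation from derivatives.}
Derivative data improve nonparametric regression rates \citep{HallYatchew}. When a potential is estimated from noisy differences on a lattice, the variance is an effective resistance and grows logarithmically in two dimensions \citep{Barooah}.

\paragraph{Stationary points in fixed dimension.}
Gradient-flow trapping is due to \citet{BM} and was sharpened by \citet{HZ}. Gradient-only versions appear in \citet{ZSS}, and gradient descent is now known to be optimal up to logarithms from dimension six on \citep{FixedDim}. These results concern exact oracles and a local goal.

\paragraph{Techniques.}
We use the piecewise-polynomial multiresolution of \citet{Alpert}, the truncated logarithm of \citet{Moser}, and backtracking and tournaments in the style of \citet{Feige}. Our refinement rule borrows two ideas. One is to spend effort only on the current leader, as in lazy graph search \citep{Lazy}. The other is to let that effort overflow to nearby sites, as in internal diffusion-limited aggregation \citep{IDLA}.

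\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Fix integers $d\ge1$ and $k\ge0$, a smoothness $\beta>0$ with $\beta\ge k$, and $1<\alpha\le2$. Constants $c,C$ and those hidden in $O,\Omega,\Theta$ depend only on $(d,k,\alpha,\beta)$. Vectors and tensors carry the Euclidean norm. For a random variable, $\|X\|_{L^\alpha}=(\E|X|^\alpha)^{1/\alpha}$. The function $\Gamma_d$ in \eqref{eq:Gamma} is defined for $M\ge1$. Multiplying its argument by a constant changes it by at most a constant factor.

\paragraph{Problem setup.}
Let $\cX=[0,1]^d$, $f^\star=\min_\cX f$ and $m=\max\{k,\lceil\beta\rceil-1\}$.

\begin{definition}[H\"older norm]
For $f\in C^m$, let $\|f\|_\beta$ be the least $L$ such that, for all $x,y$ in the domain,
\[
 \|D^if(x)\|\le L\quad(0\le i\le m),\qquad \|D^mf(x)-D^mf(y)\|\le L\|x-y\|^{\beta-m}.
\]
\end{definition}
For $k=1$, the case $\beta=1$ describes differentiable Lipschitz functions, and $\beta=2$ describes functions with a Lipschitz gradient.

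\paragraph{Oracle model.}
Write $\cJ f=(f,Df,\dots,D^kf)$.

\begin{definition}[Heavy-tailed oracle of order $k$]
A call at $x$ returns $G(x,\xi)$, with a fresh independent seed $\xi$, where
\[
 \E\,G(x,\xi)=\cJ f(x),\qquad \E\|G(x,\xi)-\cJ f(x)\|^\alpha\le\sigma^\alpha .
\]
\end{definition}
For $k\ge1$ our algorithm never reads the noisy function value. The results of Sections~\ref{sec:lower} and~\ref{sec:upper} therefore hold whether or not it is supplied.

\paragraph{Performance criterion.}
Let $\mathsf T_{\epsilon,\delta}$ be the least $T$ for which some adaptive randomized algorithm makes at most $T$ calls and returns $\widehat x\in\cX$ with $\Pp(f(\widehat x)-f^\star>\epsilon)\le\delta$, for every $f$ with $\|f\|_\beta\le L$ and every admissible oracle. The algorithm knows the parameters, and only oracle calls are counted.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
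There is $c_0>0$ such that, for all $\sigma>0$, $0<\epsilon\le c_0L$ and $0<\delta\le1/4$,
\[
 \mathsf T_{\epsilon,\delta}\ge c\,Q\,\Gamma_d(M)\log\frac1\delta .
\]
\end{theorem}

\noindent\textbf{Hard Instance: Idea.}
Hide one well of depth $2\epsilon$ at a random position. A heavy-tailed oracle can answer zero except with probability about $(\|\cJ f(x)\|/\sigma)^p$. Averaged over the position, this probability is controlled by the $W^{k,p}$ norm of the well, wherever the query is made. The best well is therefore the one of least Sobolev norm. It is wide when $d<kp$, and as narrow as smoothness permits when $d>kp$. When $d=kp$, all widths are equally good, and averaging $\log M$ of them reduces the $p$th power of the norm by $\log^{p-1}M$. The proof is in Appendix~\ref{app:lower}.

\medskip
The same wells show that the two obvious strategies cannot attain this bound.

\begin{proposition}\label{prop:recon}
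Let $d\ge kp$, $\sigma\ge L$ and $0<\epsilon\le c_0L$. At confidence $3/4$, each of the following tasks has complexity $\Theta(Q\,\Gamma_d(M)\log M)$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item finding $\widehat f$ with $\inf_{a\in\R}\sup_\cX|\widehat f-f-a|\le\epsilon$ by adaptive queries;
\item for $\alpha=2$, finding an $\epsilon$-minimizer with all queries chosen in advance.
\end{enumerate}
\end{proposition}

\section{High-Probability Upper Bound}\label{sec:upper}

\subsection{A Local Multiscale Representation}
A dyadic cube of level $\ell$ has side $2^{-\ell}$. Its parent is denoted by $B^+$, with $\cX^+=\cX$. Let $\Pi_Bf$ be the $L^2(B)$-orthogonal projection of $f$ onto polynomials of degree at most $m$. This projection is bounded on $L^\infty(B)$ uniformly in $B$, so Taylor's theorem gives $|f-\Pi_Bf|\le C_1L2^{-\ell\beta}$ on $B$.

Let $n\ge1$ be the least integer with $C_1L2^{-n\beta}\le\epsilon/4$. The $K=2^{dn}\le CM^d$ cubes of level $n$ are called \emph{cells}. Define the polynomials
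\[
 W_\cX=\Pi_\cX f-\int_\cX f,\qquad W_B=\Pi_Bf-\Pi_{B^+}f\quad(B\ne\cX).
\]
If a cell $y$ has ancestors $\cX=B_0(y)\supset\dots\supset B_n(y)=y$, then
\begin{equation}\label{eq:telescope}
 \Bigl|f(x)-\int_\cX f-\sum_{\ell=0}^nW_{B_\ell(y)}(x)\Bigr|\le\frac\epsilon4\qquad(x\in y).
\end{equation}
Lemma~\ref{lem:kernel} provides kernels $\cK_B$, independent of $f$, such that
\begin{equation}\label{eq:kernel}
 W_B(x)=\int_{B^+}\langle\cK_B(x,w),\cJ f(w)\rangle\,dw .
\end{equation}
A \emph{replicate of size $b$} consists of $b$ independent uniform points $w$ in every cell, each with an oracle answer $G$. It gives the unbiased estimates
\begin{equation}\label{eq:What}
 \widehat W_B(x)=\frac1{Kb}\sum_{(w,G)\text{ from cells in }B^+}\langle\cK_B(x,w),G\rangle .
\end{equation}
The same samples serve all levels, and $\widehat W_B$ uses only samples from $B^+$.

\subsection{Lazy Refinement}
The algorithm has stages $j=0,\dots,dn$ of increasing precision. Stage $j$ has $R_j$ independent replicates of size $b_j$, where $R_j$ is the least odd integer above $8\log(1/\rho_j)$ and
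\begin{equation}\label{eq:params}
 \tau_j=\frac{\epsilon}{8(j+1)^2},\qquad
 \rho_j=\frac{\delta}{2^{d+3}4^j},\qquad
 b_j=\Bigl\lceil\frac{C_2\Gamma_d(M)}{K}\Bigl(\frac\sigma{\tau_j}\Bigr)^p\Bigr\rceil .
\end{equation}
Most of these samples are never requested. To \emph{open} a cell at stage $j$ is to request its $R_jb_j$ samples of that stage. A cube is \emph{$j$-open} if all its cells have been opened at stage $j$. Its \emph{rank} is the largest $j$ such that it is $i$-open for every $i\le j$.

Given a cell $y$, let $I_j(y)$ be the set of levels $\ell$ for which $B_\ell(y)^+$ has rank $j$. Rank cannot decrease on passing to a subcube, so these sets split $\{0,\dots,n\}$ into intervals. The current estimate at $x\in y$ is
\begin{equation}\label{eq:Fhat}
 \widehat F(y,x)=\sum_j\ \operatorname*{median}_{\text{stage-$j$ replicates}}\ \sum_{\ell\in I_j(y)}\widehat W_{B_\ell(y)}(x).
\end{equation}
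It depends only on samples already requested. Algorithm~\ref{alg} decides which cells to open by placing tokens near the current minimizer of $\widehat F$.

\begin{algorithm}[htbp]
\caption{Lazy Multiscale Refinement}\label{alg}
\begin{algorithmic}[1]
\State Open every cell at stage $0$.
\For{$t=1,\dots,K$}
 \State Choose a cell $y_t$ and a point $x_t\in y_t$ that minimize \eqref{eq:Fhat}.
 \For{$j=1,\dots,dn+1$}
  \State Let $A$ be the smallest dyadic cube containing $y_t$ that is not $j$-open.
  \State Put a $j$-token on the first cell of $A$ that is not $j$-open.
  \State If that cell now holds $2^j$ such tokens, open it at stage $j$.
 \EndFor
\EndFor
\State \Return $x_t$ for an independent uniform $t\in\{1,\dots,K\}$.
\end{algorithmic}
\end{algorithm}

At most $2^{-j}K$ cells are opened at stage $j$. In particular the cube $A$ always exists, and no cell is opened at stage $dn+1$.

\subsection{Convergence Result}
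\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le L\le\sigma$ and $0<\delta<1/2$, and let $C_2$ be a sufficiently large constant. Algorithm~\ref{alg} returns an $\epsilon$-minimizer with probability at least $1-\delta$ and always makes at most $C\,Q\,\Gamma_d(M)\log(1/\delta)$ calls. Hence, for $\epsilon\le c_0L$ and $\delta\le1/4$,
\[
 \mathsf T_{\epsilon,\delta}=\Theta\Bigl(Q\,\Gamma_d(M)\log\frac1\delta\Bigr).
\]
\end{theorem}

\noindent\textbf{Upper Bound: Idea.}
A maximal inequality shows that $O(Q\Gamma_d)$ samples make all estimates along the ancestors of any one fixed cell accurate. This protects the true minimizer. Some other cells have inaccurate estimates, and the algorithm cannot tell which. But whenever the leader is inaccurate at stage $j$, its $(j+1)$-token lands in the parent of a cube made entirely of such cells. Those parents have little total volume and hold few tokens, so the leader is accurate in most rounds. Stage $j$ is only polynomially more expensive per cell than stage $0$, and it visits a fraction $2^{-j}$ of the cells. The proof is in Appendix~\ref{app:upper}.

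\begin{remark}
The condition $\sigma\ge L$ does not affect the rate in $\epsilon$. For any fixed $\sigma,L>0$, apply Theorem~\ref{thm:upper} with $\max\{\sigma,L\}$ in place of $\sigma$. Theorem~\ref{thm:lower} holds for every $\sigma>0$.
\end{remark}

\section{Refinements under Quadratic Growth and PL}\label{sec:pl}
Now let $f:\R^d\to\R$ have an $L$-Lipschitz gradient and a nonempty minimizer set $\cX^\star$, with $f(0)-f^\star\le\Delta_0$. The oracle returns stochastic gradients only, and $\Gamma_d$ is taken with $k=1$. We compare the conditions
\[
 \text{(QG)}\quad f(x)-f^\star\ge\frac\mu2\dist(x,\cX^\star)^2,
 \qquad
 \text{(PL)}\quad\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star).
\]
PL implies QG \citep{Karimi}, while QG allows spurious local minima. Let $\mathsf T^{\rm QG}_\epsilon$ and $\mathsf T^{\rm PL}_\epsilon$ be the two complexities at confidence $3/4$. Recall that $\kappa=L/\mu$ and $Q_\epsilon=(\sigma^2/(\mu\epsilon))^{p/2}$, and put $\Gamma_0=1$.

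\begin{theorem}\label{thm:pl}
There are $c,C,\kappa_0>0$, depending only on $d$ and $\alpha$, with the following property. For all $L,\mu,\sigma,\Delta_0>0$ with $\kappa\ge\kappa_0$, and all $\epsilon$ sufficiently small in terms of these parameters,
\begin{gather*}
 c\,\Gamma_d(\sqrt\kappa)\le\frac{\mathsf T^{\rm QG}_\epsilon}{Q_\epsilon}\le C\,\Gamma_d(\sqrt\kappa),\\
 c\log\bigl(1+\Gamma_d(\sqrt\kappa)\bigr)\le\frac{\mathsf T^{\rm PL}_\epsilon}{Q_\epsilon}\le C\,\Gamma_{d-1}(\sqrt\kappa)\log\bigl(1+\Gamma_d(\sqrt\kappa)\bigr).
\end{gather*}
The PL bounds match whenever $d<p+1$.
\end{theorem}

\noindent\textbf{Hard Instance: Idea.}
A hidden well on a plateau satisfies QG. To satisfy PL, the plateau must slope toward the well. The slope reveals the location at a rate of $O(1)$ bits per $Q_\epsilon$ calls. The well itself stays invisible until the search volume has shrunk by a power of $\Gamma_d$, which takes order $\log\Gamma_d$ bits.

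\medskip
\noindent\textbf{Upper Bound: Idea.}
Under QG, we apply Theorem~\ref{thm:upper} on shrinking cubes. Under PL, the minimizer set is connected. The lowest point on the walls of a grid is therefore either already good or close to the compartment containing all minimizers. Finding that point is a global optimization problem in dimension $d-1$. After $O(\log(1+\Gamma_d))$ such steps, the cube is small enough for a $d$-dimensional search to cost $O(Q_\epsilon)$. The proof is in Appendix~\ref{app:pl}.

\section{Conclusion and Future Directions}
The cost of global optimization from stochastic derivatives is, up to a constant, the cost of finding a single hidden well of least Sobolev norm. It equals the cost of mean estimation when $d<kp$. When $d\ge kp$, attaining it requires an algorithm that does not reconstruct the objective.

Our bounds leave three cases unresolved. The PL bounds do not match for $d\ge p+1$; for $d=3$ and $\alpha=2$ they place the multiplier between $\log\kappa$ and $\log^2\kappa$. We have not determined the complexity when $\sigma/L$ tends to zero with $\epsilon$, where quadrature error competes with noise. Finally, one can ask for the minimum of a potential on an arbitrary graph from noisy edge differences. Our proof uses the dyadic geometry of the cube, and we do not know whether the analogous capacity bound is always attained.

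\appendix

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{A rare-event oracle and wells of small norm}
The first lemma adapts the familiar rare-event oracle, also used by \citet{OuWang}, to signals of every size.

\begin{lemma}\label{lem:silent}
Let $g$ be a vector, $\sigma>0$ and $s=(2\|g\|/\sigma)^p$. There is a random vector with mean $g$ and centered $\alpha$-moment at most $\sigma^\alpha$ that vanishes with probability $1/(1+s)\ge e^{-s}$.
\end{lemma}
\begin{proof}
For $g=0$ take the zero vector. Otherwise return $g(1+s)/s$ with probability $s/(1+s)$, and zero with the remaining probability. Since $\|g\|^\alpha=(\sigma/2)^\alpha s^{\alpha-1}$, the centered moment is
\[
 \|g\|^\alpha\,\frac{s^{1-\alpha}+1}{1+s}
 =\Bigl(\frac\sigma2\Bigr)^\alpha\frac{1+s^{\alpha-1}}{1+s}
 \le2\Bigl(\frac\sigma2\Bigr)^\alpha\le\sigma^\alpha.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:well}
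Let $M\ge64$. Put $\varrho=1/8$ if $d<kp$ and $\varrho=M^{-1/2}$ otherwise. There is a radially nonincreasing $\phi:\R^d\to[0,1]$, equal to $1$ for $\|x\|\le1/(2M)$ and to $0$ for $\|x\|\ge\varrho$, such that
\[
 \|\phi\|_\beta\le CM^\beta,\qquad\int_{\R^d}\|\cJ\phi\|^p\le\frac{C}{\Gamma_d(M)}.
\]
\end{lemma}
\begin{proof}
Fix a radially nonincreasing $\psi$ with Lipschitz $m$th derivative, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. For $\lambda\ge1$, the function $\psi_\lambda(x)=\psi(\lambda x)$ satisfies
\[
 \|\psi_\lambda\|_\beta\le C\lambda^\beta,\qquad
 \int\|D^i\psi_\lambda\|^p\le C\lambda^{ip-d}\quad(0\le i\le k).
\]
Take $\phi=\psi_8$ if $d<kp$ and $\phi=\psi_M$ if $d>kp$. If $d=kp$, take
\[
 \phi=\frac1a\sum_{j=0}^{a-1}\psi_{2^j\sqrt M},\qquad a=\lfloor\log_2\sqrt M\rfloor .
\]
All dilation factors lie between $\sqrt M$ and $M$. Derivatives of positive order of the summands are supported on annuli with disjoint interiors. Hence $\int\|D^i\phi\|^p\le Ca^{1-p}$ for $1\le i\le k$. Also $\int\phi^p\le CM^{-d/2}\le Ca^{1-p}$.
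\end{proof}

\subsection{Completion of the lower bounds}
Apply Lemma~\ref{lem:well} with $c_1M$ in place of $M$, where $c_1$ is small enough that $10\epsilon\|\phi\|_\beta\le L$. Taking $c_0$ small makes $c_1M$ as large as needed. Write $\Gamma=\Gamma_d(M)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $z$ be uniform in $\cX$ and $f_z=-2\epsilon\,\phi(\cdot-z)$. Answer a query $x$ by Lemma~\ref{lem:silent} with $g=\cJ f_z(x)$, and let $s_z(x)$ be the corresponding parameter. For every $x$,
\begin{equation}\label{eq:exposure}
 \E_z\,s_z(x)\le\Bigl(\frac{4\epsilon}\sigma\Bigr)^p\int\|\cJ\phi\|^p\le\frac{C}{Q\Gamma}.
\end{equation}
Fix the algorithm's random seed. Let $x_1,\dots,x_T$ and $\widehat x$ be its queries and output when every answer is zero. They do not depend on $z$.

The output is an $\epsilon$-minimizer only if $\|\widehat x-z\|\le1/8$, which has probability at most $1/4$. By Markov's inequality, $\sum_ts_z(x_t)\le4CT/(Q\Gamma)$ with probability at least $3/4$. So, for at least half of the positions $z$, the output $\widehat x$ is wrong and all answers are zero with probability at least $\exp(-4CT/(Q\Gamma))$. Averaging over the seed gives
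\[
 \delta\ge\tfrac12\exp\bigl(-4CT/(Q\Gamma)\bigr).
\]
The theorem follows because $\log(1/(2\delta))\ge\frac12\log(1/\delta)$ for $\delta\le1/4$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Proposition~\ref{prop:recon}]
(i) Choose $N=\lfloor1/(4\varrho)\rfloor^d=\Theta(M^{d/2})$ disjoint boxes of side $4\varrho$ in $\cX$. Independently, each box is empty with probability $1/2$. Otherwise it contains a well $-5\epsilon\,\phi(\cdot-z)$, with $z$ uniform in the concentric box of side $2\varrho$. The supports are disjoint, so the sum has norm at most $10\epsilon\|\phi\|_\beta\le L$. Use the oracle of Lemma~\ref{lem:silent}. A successful $\widehat f$ identifies the occupied boxes, since its oscillation is at least $3\epsilon$ on them and at most $2\epsilon$ on the others.

Each factor in the likelihood of a transcript depends on at most one box, so the boxes are independent under the posterior. Consider a box that received at most $4T/N$ queries, all answered by zero. As in \eqref{eq:exposure}, each query has $\E_zs_z(x)\le CN/(Q\Gamma)$. By Jensen's inequality, the likelihood of these answers given that the box is occupied lies in $[\pi,1]$, where $\pi=\exp(-4CT/(Q\Gamma))$. The posterior probability that the box is occupied therefore lies in $[\pi/2,1/2]$.

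For large $N$, at least $N/3$ boxes are empty with probability at least $0.9$. At most $N/4$ boxes receive more than $4T/N$ queries. Hence at least $N/12$ boxes are as above, and the success probability is at most $0.1+e^{-\pi N/24}$. Success with probability $3/4$ forces $\pi\le C/N$, that is, $T\ge cQ\Gamma\log M$.

(ii) Use $f_z$ with isotropic Gaussian noise of total variance $\sigma^2$, and condition on the queries. The mutual information between $z$ and the answers is at most the average divergence of their law from pure noise. This is at most
\[
 C\sigma^{-2}\sum_t\E_z\|\cJ f_z(x_t)\|^2\le\frac{CT}{Q\Gamma}.
\]
Any output succeeds for a set of $z$ of volume at most $v=(2\varrho)^d$. By Fano's inequality, success with probability $3/4$ requires information at least $\frac34\log(1/v)-\log2\ge c\log M$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
We again write $\Gamma=\Gamma_d(M)$. For independent centered real random variables, the inequality of \citet{vBE} and Doob's inequality give
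\begin{equation}\label{eq:vbe}
 \E\max_{h}\Bigl|\sum_{i\le h}X_i\Bigr|^\alpha\le2p^\alpha\sum_i\E|X_i|^\alpha .
\end{equation}

\subsection{Kernels and a maximal inequality}

\begin{lemma}\label{lem:kernel}
Representation \eqref{eq:kernel} holds with kernels of the following form. If $B$ has level $\ell$ and $x_0\in B$, then
\[
 \cK_B(x,w)=\sum_{|\nu|\le m}\bigl(2^\ell(x-x_0)\bigr)^\nu\,\cK_{B,\nu}(w),
 \qquad\|\cK_{B,\nu}(w)\|\le C2^{\ell(d-k)}.
\]
For $k\ge1$, the component of the kernel that is paired with $f(w)$ is zero.
\end{lemma}
\begin{proof}
First let $B$ be a child of $\cX$. Each coefficient of $W_B$ is a linear functional of $f$ that is bounded on $L^1(\cX)$ and vanishes on polynomials of degree at most $m$. The Poincar\'e inequality on the cube, iterated $k$ times, gives
\[
 \inf_{\deg P<k}\|f-P\|_{L^1}\le C\|D^kf\|_{L^1},
\]
where $P=0$ if $k=0$. So the functional is bounded by $C\|D^kf\|_{L^1}$. By the Hahn--Banach theorem it is the integral of $D^kf$ against a bounded kernel.

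For a general $B\ne\cX$, rescale $B^+$ to the unit cube. If $B^+$ has side $s$, the derivative contributes a factor $s^k$ and the volume element a factor $s^{-d}$. Moving the expansion point within $B$ changes the normalized coefficients by a bounded linear map. Finally, $W_\cX$ vanishes for constant $f$, so the first argument applies to it with $\min\{k,1\}$ in place of $k$.
\end{proof}

\begin{lemma}\label{lem:max}
Fix a cell $y$ with ancestors $B_0,\dots,B_n$, and one replicate with $T=Kb$ samples. Put
\[
 Z(y)=\max_{0\le\ell_1\le\ell_2\le n}\ \sup_{x\in B_{\ell_2}}\Bigl|\sum_{\ell=\ell_1}^{\ell_2}(\widehat W_{B_\ell}-W_{B_\ell})(x)\Bigr|.
\]
Then $\|Z(y)\|_{L^\alpha}\le C\sigma(\Gamma/T)^{1/p}$.
\end{lemma}
\begin{proof}
Expand all kernels around one point $x_0\in y$, so that
\[
 (\widehat W_{B_\ell}-W_{B_\ell})(x)=\sum_{|\nu|\le m}\bigl(2^\ell(x-x_0)\bigr)^\nu\,Y_{\ell,\nu}.
\]
Here $Y_{\ell,\nu}$ is a sum of independent centered terms, one for each sample in $B_\ell^+$. Since $L\le\sigma$, an oracle answer has $L^\alpha$ norm at most $C\sigma$. Each term therefore has $L^\alpha$ norm at most $C\sigma2^{\ell(d-k)}/T$.

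Different levels share samples, so we split them by shells. Let $S_i$ consist of the cells of $B_i$ outside $B_{i+1}$ for $0\le i<n$, let $S_n=\{y\}$, and let $S_i$ be empty for other $i$. For $u\ge0$, let $Y^{(u)}_{\ell,\nu}$ be the contribution of $S_{\ell-1+u}$ to $Y_{\ell,\nu}$. Then $Y_{\ell,\nu}=\sum_uY^{(u)}_{\ell,\nu}$.

For fixed $u$, different levels use different shells and are independent. The shell $S_{\ell-1+u}$ contains at most $2^{-d(\ell-1+u)}T$ samples. Thus \eqref{eq:vbe} gives
\begin{align*}
 \E\max_h\Bigl|\sum_{\ell\le h}Y^{(u)}_{\ell,\nu}\Bigr|^\alpha
 &\le C\sum_{\ell=0}^n2^{-d(\ell+u)}T\Bigl(\frac{\sigma2^{\ell(d-k)}}T\Bigr)^\alpha\\
 &=C2^{-du}\sigma^\alpha T^{1-\alpha}\sum_{\ell=0}^n2^{\ell(\alpha-1)(d-kp)}
 \le C2^{-du}\sigma^\alpha\Bigl(\frac\Gamma T\Bigr)^{\alpha-1}.
\end{align*}
The last step uses $2^n\le CM$ and, when $d=kp$, the identity $(p-1)(\alpha-1)=1$. Take $\alpha$th roots and sum over $u$. The variable $Y^*_\nu=\max_h|\sum_{\ell\le h}Y_{\ell,\nu}|$ then satisfies $\|Y^*_\nu\|_{L^\alpha}\le C\sigma(\Gamma/T)^{1/p}$.

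For $x\in B_{\ell_2}$ and $\ell\le\ell_2$, write
\[
 \bigl(2^\ell(x-x_0)\bigr)^\nu=\bigl(2^{\ell_2}(x-x_0)\bigr)^\nu\,2^{-(\ell_2-\ell)|\nu|}.
\]
The first factor does not depend on $\ell$ and has absolute value at most $1$. The second lies in $[0,1]$ and is nondecreasing in $\ell$. Summation by parts gives $Z(y)\le2\sum_\nu Y^*_\nu$.
\end{proof}

\subsection{Counting tokens}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each cell is opened at most once per stage, with fresh randomness. We may therefore assume that the samples for all cells and stages are drawn in advance and that opening only reveals them.

\emph{Step 1: bad cells.}
Call a cell $y$ \emph{$j$-bad} if $Z(y)>\tau_j$ in more than half of the stage-$j$ replicates. This property depends on the samples but not on the run of the algorithm. By Lemma~\ref{lem:max}, Markov's inequality and \eqref{eq:params}, each replicate has $Z(y)>\tau_j$ with probability at most $1/4$ once $C_2$ is large. Hoeffding's inequality gives
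\begin{equation}\label{eq:bad}
 \Pp(y\text{ is $j$-bad})\le e^{-R_j/8}\le\rho_j .
\end{equation}
Suppose that $y$ is not $j$-bad. Then, for every interval $[\ell_1,\ell_2]$ and every $x\in B_{\ell_2}(y)$, the stage-$j$ median estimates $\sum_{\ell=\ell_1}^{\ell_2}W_{B_\ell(y)}(x)$ to within $\tau_j$.

\emph{Step 2: the minimizer is always estimated well.}
Fix a minimizer $x^\star$ and a cell $y^\star$ containing it. With probability at least $1-\sum_j\rho_j\ge1-\delta/2$, this cell is bad at no stage. Since $\sum_j\tau_j<\epsilon/4$, inequality \eqref{eq:telescope} then gives, in every round,
\begin{equation}\label{eq:star}
 \widehat F(y^\star,x^\star)\le f^\star-\int_\cX f+\frac\epsilon2 .
\end{equation}

\emph{Step 3: the leader is usually estimated well.}
Call round $t$ \emph{$j$-faulty} if the $j$th term of $\widehat F(y_t,x_t)$ has error greater than $\tau_j$. In such a round write $I_j(y_t)=[\ell_1,\ell_2]$ and $B=B_{\ell_2}(y_t)$. We make two observations.

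First, every cell of $B$ is $j$-bad. Indeed, such a cell has the same ancestors as $y_t$ up to level $\ell_2$, and $x_t\in B$.

Second, the $(j+1)$-token of this round lands in $B^+$. Indeed, $B^+$ contains $y_t$ and has rank exactly $j$, so it is not $(j+1)$-open.

Let $N_j$ be the number of $j$-bad cells. Let $U_j$ be the union of $B^+$ over all dyadic cubes $B$ consisting entirely of $j$-bad cells. It suffices to take the maximal such cubes, and no two of them share a cell. So $U_j$ contains at most $2^dN_j$ cells. A cell never receives more than $2^{j+1}$ tokens of type $j+1$. Hence
\[
 \#\{j\text{-faulty rounds}\}\le2^{j+1+d}N_j .
\]
By \eqref{eq:bad}, $\E N_j\le\rho_jK$. A uniformly chosen round is therefore faulty at some stage with probability at most $\sum_j2^{j+1+d}\rho_j\le\delta/2$. In a round that is not faulty,
\[
 f(x_t)-\int_\cX f-\frac\epsilon2\le\widehat F(y_t,x_t)\le\widehat F(y^\star,x^\star).
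\]
With \eqref{eq:star}, this gives $f(x_t)\le f^\star+\epsilon$ with probability at least $1-\delta$.

\emph{Step 4: the number of calls.}
We have $Q\ge M^{\beta p}\ge M^{kp}$, and $\Gamma\ge M^{d-kp}$ in all three regimes. Thus $K\le CQ\Gamma$, and the rounding in \eqref{eq:params} is harmless: $Kb_j\le C(j+1)^{2p}Q\Gamma$. The total cost is at most
\[
 \sum_j2^{-j}K\,b_jR_j\le CQ\Gamma\sum_{j\ge0}2^{-j}(j+1)^{2p}\Bigl(j+\log\frac1\delta\Bigr)\le CQ\Gamma\log\frac1\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Proposition~\ref{prop:recon}]
Use stage $0$ alone, with $O(\log K)$ replicates. By Step~1 and a union bound, no cell is bad with probability at least $3/4$. Then $\widehat F$ is uniformly within $\epsilon/2$ of $f-\int_\cX f$, and its minimizer is an $\epsilon$-minimizer of $f$. The queries are nonadaptive and number $O(Q\Gamma\log M)$.
\end{proof}

\section{Proofs for Section~\ref{sec:pl}}\label{app:pl}
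Throughout, $k=1$ and $\beta=2$. Write $\Gamma=\Gamma_d(\sqrt\kappa)$ and $\Gamma'=\Gamma_{d-1}(\sqrt\kappa)$.

\subsection{Lower bounds}
Take $\phi$ from Lemma~\ref{lem:well} with $M=c\sqrt\kappa$. Choose the profile $\psi=1-3t^2+2t^3$ for $t=2\|x\|-1\in[0,1]$, so that $1-\psi\ge t^2$. If $u$ is the distance from $x$ to $\{\phi=1\}$, then
\begin{equation}\label{eq:growth}
 1-\phi(x)\ge\min\{1,u^2\}.
\end{equation}
This is immediate for $d\ne p$, and outside the support of $\phi$. For $d=p$ and $x$ in the support, the narrowest summand, with dilation factor $\lambda\ge M/4$, gives $1-\phi(x)\ge a^{-1}\min\{1,4\lambda^2u^2\}$. This is at least $u^2$, because $u^2\le1/M\le1/a$ and $4\lambda^2\ge a$.

Below we construct functions $F_z$, with $z$ uniform in $[0,1]^d$. They have minimum zero, $F_z(0)\le C$, and a $CM^2$-Lipschitz gradient, and $F_z(x)\ge1$ whenever $\|x-z\|\ge\varrho$. The hard instances are
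\[
 f_z(x)=2\epsilon F_z(x/s),\qquad s^2=\frac{\epsilon}{9d\mu}.
\]
They are $L$-smooth if $c$ is small, and their initial gap is at most $\Delta_0$ if $\epsilon$ is small. In the coordinates of $F_z$, the noise level is $\bar\sigma=\sigma s/(2\epsilon)$, so $\bar\sigma^p=\Theta(Q_\epsilon)$. Success requires an output within distance $\varrho$ of $z$.

\paragraph{Quadratic growth.}
Let $F_z(x)=1-\phi(x-z)+\dist(x,[-1,2]^d)^2$, and let $u$ be the distance from $x$ to its minimizer set. Then $F_z(x)\ge u^2/(36d)$. For $u\le6\sqrt d$ this follows from \eqref{eq:growth}. For larger $u$ it follows from $\dist(x,[-1,2]^d)\ge u/2$. Hence $f_z$ satisfies QG.

Return the gradient of the squared distance exactly, and that of the well by Lemma~\ref{lem:silent}. The first part is independent of $z$, so the proof of Theorem~\ref{thm:lower} gives $T\ge c\bar\sigma^p\Gamma$.

\paragraph{PL.}
Let $H(r)=\int_0^r\min\{2Mt,1\}\,dt$ and, with $r=\|x-z\|$,
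\[
 F_z(x)=\tfrac12r^2+H(r)+1-\phi(x-z).
\]
For $r\le1/(2M)$ this equals $(1+2M)r^2/2$. For larger $r$ we have $\|\nabla F_z\|\ge r+1$ and $F_z\le(r+1)^2$. In both cases $\|\nabla F_z\|^2\ge F_z$, so $f_z$ satisfies PL.

Write $\nabla F_z(x)=x+v_z(x)-\nabla\phi(x-z)$, where $v_z(x)\in[-2,2]^d$. The oracle reports the three parts separately, which can only help the algorithm.
\begin{itemize}
\item The part $x$ is exact.
\item For $v_z(x)$, toss an independent coin with heads probability $q=C\bar\sigma^{-p}\le1$. On tails return zero. On heads return $2\omega/q$, where $\omega\in\{\pm1\}^d$ has mean $v_z(x)/2$. The centered $\alpha$-moment is at most $(4\sqrt d)^\alpha q^{1-\alpha}\le(\bar\sigma/2)^\alpha$.
\item For the well, use Lemma~\ref{lem:silent} with noise level $\bar\sigma/2$.
\end{itemize}
By Minkowski's inequality the total noise level is at most $\bar\sigma$.

Let $T\le c_2\bar\sigma^p\log(1+\Gamma)$. With probability at least $0.9$, the number $h$ of heads is at most $10qT$. For small $c_2$ this implies $2^{dh}\le(1+\Gamma)^{1/4}$. Fix such a coin sequence and the algorithm's seed. As long as the well part returns zero, the run is determined by the sign vectors $\omega$. There are thus at most $2^{dh}$ possible queries at each time and at most $2^{dh}$ possible outputs, and these lists do not depend on $z$.

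By \eqref{eq:exposure} and a union bound, the probability that the well part is ever nonzero is at most
\[
 \frac{CT2^{dh}}{\bar\sigma^p\Gamma}\le Cc_2\frac{(1+\Gamma)^{1/4}\log(1+\Gamma)}\Gamma\le0.1
\]
for small $c_2$. The probability that some listed output lies within $\varrho$ of $z$ is at most $(1+\Gamma)^{1/4}(2\varrho)^d\le0.3$. For $d<p$ this uses $\Gamma=1$ and $\varrho=1/8$. For $d\ge p$ it uses $\Gamma\le CM^d$, $\varrho=M^{-1/2}$ and $\kappa\ge\kappa_0$. The success probability is therefore at most $0.1+0.1+0.3<3/4$. This proves both lower bounds of Theorem~\ref{thm:pl}.\qed

\subsection{Upper bounds}
A \emph{phase} receives $x_0$ with $f(x_0)-f^\star\le\Delta$. With probability at least $1-\rho$, it must return a point with gap at most $3\Delta/4$. Put
\[
 \bar Q=\Bigl(\frac{\sigma^2}{\mu\Delta}\Bigr)^{p/2}+\kappa^{p+d}.
\]
We implement a phase with at most $C\bar Q\Lambda\log^2(3/\rho)$ calls, where $\Lambda=\Gamma$ under QG and $\Lambda=\Gamma'\log(1+\Gamma)$ under PL.

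This suffices. Run phases with $\Delta=(4/3)^i\epsilon$ and $\rho=2^{-i-2}$ for $i=S,\dots,1$, where $S=\lceil\log_{4/3}(\Delta_0/\epsilon)\rceil$. The failure probabilities sum to at most $1/4$. The total cost is at most $C\Lambda(Q_\epsilon+\kappa^{p+d}S^3)$, and the second term is negligible as $\epsilon\to0$.

Within a phase, let $x^\star$ be a minimizer nearest to $x_0$, and set
\[
 r_0=2\sqrt{2\Delta/\mu},\qquad\eta=\sqrt{\mu\Delta/2}.
\]
Then $\eta r_0=2\Delta$ and $Lr_0/\eta=4\kappa$. QG gives $\|x_0-x^\star\|\le r_0/2$. All queries will lie within $Cr_0$ of $x^\star$, where $\|\nabla f\|\le CLr_0$.

Consider a cube of side $D\le4r_0$ in this region, of dimension $d$ or $d-1$. After rescaling it to a unit cube and subtracting a constant, $f$ has H\"older norm at most $CLr_0D$ and noise level $\sigma D$. We apply Theorem~\ref{thm:upper} on such cubes, enlarging the norm and noise bounds when its hypotheses require it.

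\paragraph{Quadratic growth.}
Minimize over the cube of side $r_0$ centered at $x_0$, to accuracy $\Delta/2$. This costs at most $C\bar Q\Gamma\log(1/\rho)$. The same phase handles PL objectives when $d=1$.

\paragraph{PL, $d\ge2$.}
We first recall the retraction argument of \citet{Loj}. Along the gradient flow $\dot x=-\nabla f(x)$, the gap $g$ satisfies
\[
 \dot g\le-2\mu g,\qquad\frac{d}{dt}\sqrt g\le-\sqrt{\mu/2}\,\|\dot x\|.
\]
So every trajectory converges to a minimizer, locally uniformly in its starting point. The limit map is continuous and has image $\cX^\star$. Hence $\cX^\star$ is connected.

We also need to compare two points $a,b$. If $U$ is uniform on $[0,1]$, then $\langle G(a+U(b-a),\xi),b-a\rangle$ is unbiased for $f(b)-f(a)$. Its $L^\alpha$ norm is at most $C(\sigma+Lr_0)\|b-a\|$. By \eqref{eq:vbe}, a median of means has error at most $\tau$ with probability $1-\rho'$ after
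\begin{equation}\label{eq:compare}
 C\Bigl[1+\bar Q\Bigl(\frac{\eta\|b-a\|}\tau\Bigr)^p\Bigr]\log\frac2{\rho'}
\end{equation}
calls.

\emph{Step 1: probes.}
For $r\le r_0$, divide $x+[-r,r]^d$ into $16^d$ equal subcubes, and let $\Sigma$ be the union of their boundaries. A \emph{probe} at $(x,r)$ returns a point $y\in\Sigma$. It is \emph{accurate} if $f(y)\le\min_\Sigma f+\eta r/8$.

The set $\Sigma$ is a union of $17d$ cubes of dimension $d-1$. Apply Theorem~\ref{thm:upper} to each with accuracy $\eta r/16$, and compare the outputs by \eqref{eq:compare} with accuracy $\eta r/32$. This gives a probe that is accurate with probability at least $0.9$ and costs at most $C\bar Q\Gamma'$.

Call a point \emph{good} if its gap is at most $\Delta/2$. We claim that if a probe is accurate and $y$ is not good, then
\begin{equation}\label{eq:dichotomy}
 \|y-x^\star\|_\infty\le\frac r4,
 \qquad\text{or else}\qquad
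 \|x^\star-x\|_\infty>r\ \text{ and }\ \|y-x\|_\infty\ge\frac{7r}8 .
\end{equation}
Since $\eta r/8\le\Delta/4$, we have $\min_\Sigma f>f^\star+\Delta/4$. The connected set $\cX^\star$ therefore lies in one component $V$ of $\R^d\setminus\Sigma$. Follow the gradient flow from $y$ until it reaches a point $y'$ with $f(y')=\min_\Sigma f$. Along the way PL gives $\|\nabla f\|\ge\eta$, so $\|y'-y\|\le r/8$.

After $y'$, the values are below $\min_\Sigma f$. The flow thus avoids $\Sigma$ and converges to a point of $V$, so $y'$ lies in the closure of $V$. Finally, $V$ is either an open subcube of side $r/8$ or the exterior of the large cube. These two cases give the two alternatives in \eqref{eq:dichotomy}.

\emph{Step 2: localization with backtracking.}
Maintain a stack of pairs, initially containing only the root $(x_0,r_0)$. At each step, probe the top pair $(x,r)$. If $\|y-x\|_\infty\le3r/4$, push $(y,r/2)$. Otherwise pop the top pair, unless it is the root.

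Call $(x,r)$ \emph{valid} if $\|x-x^\star\|_\infty\le r/2$. The root is valid. By \eqref{eq:dichotomy}, an accurate probe whose output is not good either pushes a valid pair or pops an invalid one. It thus increases the number of valid pairs minus the number of invalid pairs by one. Any other step decreases this difference by at most one.

Let $J=\lceil\log_2(1+\Gamma)\rceil$ and perform $N=2J+\lceil C\log(3/\rho)\rceil$ steps. By the Azuma--Hoeffding inequality, at most $N/4$ probes are inaccurate with probability at least $1-\rho/3$. On this event, either some probe returned a good point, or the final stack holds at least $J+1$ valid pairs.

In the second case, some valid pair has radius $r\le2^{-J}r_0$. The displacements between successive centers above it sum to at most $3r/2$. So the top center is within $2^{1-J}r_0$ of $x^\star$ in the maximum norm.

\emph{Step 3: final search and selection.}
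Apply Theorem~\ref{thm:upper} to the cube of side $2^{2-J}r_0$ around the top center, with accuracy $\Delta/2$ and failure probability $\rho/3$. The cost is at most
\[
 C(1+2^{-Jp}\bar Q)\,\Gamma\log\frac3\rho\le C\bar Q\log\frac3\rho,
\]
because $2^J\ge\Gamma$ and $\Gamma\le C\bar Q$. With probability at least $1-2\rho/3$, this output or one of the $N$ probe outputs is good.

Select among these $N+1$ points by a knockout tournament. In round $i$, use comparisons with accuracy $\Delta/(8i^2)$ and failure probability $\rho/(6i^2)$. Only the match of the best remaining point matters in each round. With probability at least $1-\rho/3$, the winner is therefore within $\Delta/4$ of the best entrant. By \eqref{eq:compare}, the tournament costs at most
\[
 C\bar Q\sum_{i\ge1}N2^{-i}i^{2p}\log\frac{12i^2}\rho\le CN\bar Q\log\frac3\rho .
\]
The winner has gap at most $3\Delta/4$ with probability at least $1-\rho$. The probes, the final search and the tournament together cost at most $C\bar Q\,\Gamma'\log(1+\Gamma)\log^2(3/\rho)$. This completes the proof of Theorem~\ref{thm:pl}.\qed

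\end{document}
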